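\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf 1}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\hat}{\widehat}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theointro}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Large deviations of kernel estimators along an orbit]{Large deviations of kernel estimators along a chaotic orbit; applications to expanding and unimodal maps}
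\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine the large deviations of the $L^1$ error of the kernel estimator of an invariant density, computed from $n$ iterates of a chaotic interval map with bandwidth $h$. The speed is not $n$ but $\lambda n/\log(1/h)$, where $\lambda$ is the Lyapunov exponent. The rate function depends neither on the map nor on the kernel, and it differs from the one for independent data. For the estimator of the map itself we obtain an explicit rate. The bandwidth is only required to satisfy $h\to0$ and $nh\to\infty$.
\end{abstract}
\maketitle

Let $T$ be a chaotic map of $[0,1]$ with an invariant probability $\mu=fm$, where $m$ is Lebesgue measure. One draws $X_0$ according to $\mu$ and observes $X_i=T^iX_0$ and $Y_i=X_{i+1}+\eps_i$, where $(\eps_i)$ is a noise. Maume-Deschamps \cite{MD} studied the estimators of $f$ and $T$ given by
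$$\hat f_n(x)=\frac1{nh}\sum_{i<n}K\Big(\frac{x-X_i}h\Big),\qquad
\hat T_n(x)=\frac1{nh\hat f_n(x)}\sum_{i<n}Y_i\,K\Big(\frac{x-X_i}h\Big),$$
with $\hat T_n=0$ where $\hat f_n=0$. She obtained exponential inequalities at a given point $x$, and convergence in mean of the integrated errors. We ask how likely these estimators are to be wrong \emph{globally}. We measure this by
$$D_n=\frac12\int_\R|\hat f_n-f|\,dm,\qquad D'_n=\mu\{x:\ |\hat T_n(x)-T(x)|>u_n\},$$
where the tolerance $u_n$ tends to $0$ slowly.

For independent data the behaviour of $D_n$ is classical. Devroye \cite{De} proved that $h\to0$ and $nh\to\infty$ are necessary for consistency, and that they already make $\P(D_n\ge t)$ exponentially small in $n$. Louani \cite{Lo} found the exponent, which we denote by $I_1(t)$. Lei and Wu \cite{LW} and Lei \cite{Lei} proved large deviation principles, again at speed $n$, for classes of Markov chains. Their hypotheses exclude deterministic orbits, in either direction of time.

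For dynamical systems we only know of upper bounds. The concentration inequalities of \cite{CMS,CG} give exponents of order $nh^2$, as do the pointwise bounds of \cite{MD} for expanding maps. Hang, Steinwart, Feng and Suykens \cite{HSFS} recover the $L^1$ convergence rates of independent data up to logarithms. They use the Bernstein inequality of \cite{HS}, in which $n$ is replaced by $n/(\log n)^2$. A symbolic counterpart is the consistency of the empirical law of blocks of growing length \cite{MS}. These results leave open whether anything is really lost to the dependence. We show that exactly one logarithm is lost, and we identify the constant.

\begin{theointro}
Let $T$ be a mixing piecewise expanding map or Collet--Eckmann unimodal map as in Section \ref{examples}, with Lyapunov exponent $\lambda$. Let $h\to0$, $nh\to\infty$, and put
$$v_n=\frac{\lambda\,n}{\log(1/h)}.$$
Then, for $0<t<1$,
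$$\P(D_n\ge t)=e^{-(I(t)+o(1))\,v_n},\qquad \P(D_n'\ge t)=(1-t)^{(1+o(1))\,v_n}.$$
The function $I$ does not depend on $T$, $K$ or the bandwidth, and
$$I_1(t)<I(t)\le-\log(1-t).$$
\end{theointro}

Thus Devroye's exponential bound fails for every admissible bandwidth, although almost sure consistency still holds under his conditions. Since $I\neq I_1$, the orbit does not behave like an independent sample of size $v_n$ either.

The speed can be guessed from the map $2x \bmod 1$. At resolution $h$, a point reveals $k=\log_2(1/h)$ binary digits. A bias of order $k^{-1/2}$ in the digits changes the law of $k$ consecutive digits by a fixed amount, and keeping this bias for $n$ steps costs an entropy of order $n/k$ only. The theorem says that no strategy is cheaper in order of magnitude, and that the best one has the same cost for all our maps.

Section \ref{results} contains the hypotheses and the precise statements, and Section \ref{proofs} the proofs. In Section \ref{examples} we verify the hypotheses for Lasota--Yorke maps, the Gauss map and unimodal maps.

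\tableofcontents

\section{Hypotheses and results}\label{results}

\subsection{Dynamical systems and weak dependence}
Let $\PP$ be a finite or countable family of disjoint open intervals covering $[0,1]$ up to a Lebesgue null set. We suppose that $T$ is $C^1$ and strictly monotone on each of them, and that $\mu=fm$ is an ergodic invariant probability. We extend $f$ by $0$ to $\R$.

The \emph{cylinders} of depth $\ell$ are the non-empty sets $P_0\cap\dots\cap T^{-(\ell-1)}P_{\ell-1}$, $P_i\in\PP$. They are intervals, and we identify them with the words $P_0\cdots P_{\ell-1}$. They form a family $\PP_\ell$, and $\PP_\ell(x)$ is the one containing $x$. The \emph{itinerary} is the sequence $\omega_i=\PP_1(X_i)$. Given a block length $r$, we cut it into the words
$$W_j=\omega_{jr}\cdots\omega_{jr+r-1}.$$

\begin{cond}\label{entropy}
The partition $\PP$ has finite entropy, and the entropy $\lambda$ of $(T,\mu)$ with respect to $\PP$ is positive.
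\end{cond}

In our examples $\lambda=\int\log|T'|\,d\mu$, by Rokhlin's formula.

\begin{defi}
A family of events $(B_j)$ is \emph{$\rho$-sparse} if $\P(\bigcap_{j\in J}B_j)\le\rho^{|J|}$ for every finite set $J$ of indices. A family which depends on $n$ (or on $r$) is \emph{negligible} if it is $\rho$-sparse with $\rho\to0$.
\end{defi}

Our dependence condition says that long blocks of the itinerary can be computed locally from independent variables, with rare failures.

\begin{cond}\label{coding}
There are an integer $d\ge1$ and numbers $\rho_r\to0$ with the following property. For every multiple $r$ of $d$ and every $N$, the orbit can be realized together with independent uniform variables $U_j\in[0,1]$ and variables $W_j^*=\Psi(U_j,U_{j+1})$. Here $\Psi$ is measurable, its values are words of length $r$ or a symbol $\star$, and:
\begin{itemize}
\item[(i)] the events $\{W_j^*\ne W_j\}$, $j<N$, are $\rho_r$-sparse;
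\item[(ii)] almost surely, if $W_j^*\neq\star$ for all $j<N$, then $W_j^*=W_j$ for all $j<N$.
\end{itemize}
\end{cond}

\subsection{Kernel and bandwidth}
\begin{cond}\label{kernel}
The kernel $K$ is a bounded probability density vanishing outside $[-1,1]$. The bandwidth $h=h_n$ satisfies $h\to0$ and $nh\to\infty$.
\end{cond}

No regularity is required of $K$ or $f$. We write
$$K_h(x)=h^{-1}K(x/h),\qquad k=\lambda^{-1}\log(1/h),\qquad v_n=n/k.$$
For large $n$ we have $h\le 1$ and $v_n\ge\lambda n/\log n$.

\subsection{The rate function}
We denote relative entropy by $H(\cdot|\cdot)$, and put
$$\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad \|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|.$$
Let $\pi$ be a positive probability vector on a finite set $S$. Let $\nu$ be a stationary probability on $S^\N$, with marginal $\nu_j$ on $S^j$, and let $H_j=H(\nu_j|\pi^{\otimes j})$, $H_0=0$. Since conditioning reduces Shannon entropy, the increments $H_{j+1}-H_j$ are non-decreasing. Their limit is the relative entropy rate $\HH(\nu|\pi)$. In particular $H_j\le j\,\HH(\nu|\pi)$.

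\begin{defi}
For $M\ge1$ and $0\le t<1$, let
$$I_M(t)=\inf\big\{M\,\HH(\nu|\pi):\ \|\nu_M-\pi^{\otimes M}\|_{TV}\ge t\big\},$$
the infimum being over all $S$, $\pi$ and $\nu$.
\end{defi}

For $M=1$ this is the rate for independent data, $I_1(t)=\min_p\kl(p+t,p)$. By Pinsker's inequality, $I_1(t)\ge2t^2$.

\subsection{Main results}
\begin{theo}\label{density}
The limit $I(t)=\lim_{M\to\infty}I_M(t)$ exists. Under Assumptions \ref{entropy}--\ref{kernel}, for all $0<t<1$,
$$\lim_{n\to\infty}\frac1{v_n}\log\P(D_n\ge t)=-I(t).$$
\end{theo}

\begin{prop}\label{rate}
The function $I$ is continuous and strictly increasing on $[0,1)$, and $I(t)>I_1(t)$ for all $0<t<1$. Moreover,
\begin{equation}\label{poisson}
I(e^{-b}-e^{-a})\le a-b+b\log(b/a)\qquad(0\le b<a).
\end{equation}
In particular $I(t)\le-\log(1-t)$, and $2t^2<I(t)\le(e+o(1))t^2$ as $t\to0$.
\end{prop}

It follows that $D_n$ satisfies a large deviation principle with speed $v_n$, and, by the Borel--Cantelli lemma, that $D_n\to0$ almost surely. We have no closed formula for $I$. For the estimator of the map the rate is explicit.

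\begin{theo}\label{map}
Suppose that Assumptions \ref{entropy}--\ref{kernel} hold. Let the $\eps_i$ be i.i.d., independent of the orbit, with $\E e^{\theta\eps_i}\le e^{\sigma^2\theta^2/2}$ for some $\sigma>0$ and all $\theta\in\R$. Let $u_n>0$ satisfy $u_n\to0$ and $u_n^2\min(nh,k)\to\infty$. Then, for all $0<t<1$,
$$\lim_{n\to\infty}\frac1{v_n}\log\P(D'_n\ge t)=\log(1-t).$$
\end{theo}

This allows zero, centred uniform and centred Gaussian noise, the three cases simulated in \cite{MD}.

\section{Proofs}\label{proofs}
For the upper bounds, we compare $\hat f_n$ with an average of functions of $M$ consecutive independent variables. For the lower bounds we go the other way, and read an almost independent sequence with prescribed law in the itinerary.

Limits are taken as $n\to\infty$ unless otherwise stated. For random variables $\Delta_n,\Delta_n'$ we write $\Delta_n\approx\Delta_n'$ if
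$$v_n^{-1}\log\P(|\Delta_n-\Delta_n'|>\eta)\to-\infty\quad\text{for every }\eta>0.$$

\subsection{Preliminary lemmas}
\begin{lem}\label{sparse}\
\begin{enumerate}
\item If $(B_j)$ and $(B_j')$ are $\rho$-sparse, then $(B_j\cup B_j')$ is $2\sqrt\rho$-sparse and $(B_{jL}\cup\dots\cup B_{jL+L-1})_j$ is $L\rho$-sparse.
\item If $B_j$ is determined by the terms $j,\dots,j+M-1$ of an independent sequence and $\P(B_j)\le\rho$, then $(B_j)$ is $\rho^{1/M}$-sparse. Adapted events whose conditional probabilities given the past are at most $\rho$ are $\rho$-sparse.
\item If $(B_j)_{j<N}$ is negligible and $\liminf N/v_n>0$, then $\frac1N\sum_j\Id_{B_j}\approx0$.
\item Let $r\to\infty$ along multiples of $d$, and let $M$ be fixed. Events of the form $B_j=\{(W_j,\dots,W_{j+M-1})\in\mathcal B\}$ with $\P(B_0)\to0$ are negligible.
\end{enumerate}
\end{lem}

\begin{proof}
We may suppose $\rho\le1$. For (1), expand the intersection of the unions. In the first case there are $2^{|J|}$ terms, each involving at least $|J|/2$ events of one family. In the second there are $L^{|J|}$ terms of probability at most $\rho^{|J|}$. For (2), keep the indices of $J$ in its most frequent class modulo $M$, or condition successively. For (3), the probability that at least $\eta N$ events occur is at most $2^N\rho^{\eta N}$. For (4), replace $W$ by $W^*$ and use Assumption \ref{coding}(i) with (1) and (2).
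\end{proof}

\begin{lem}\label{geom}\
\begin{enumerate}
\item Let $\ell\sim\gamma k$. If $\gamma>1$, then $m(\PP_\ell(X_0))/h\to0$ in probability. If $0<\gamma<1$, then $\dist(X_0,\partial\PP_\ell(X_0))/h\to\infty$ in probability.
\item Let $\Omega_{L,r}$ be the event that the cylinders $\PP_{2r}(X_i)$, $i<Lr$, are pairwise distinct and have $\mu$-measure at most $e^{-\lambda r/2}$. For fixed $L$, $\P(\Omega_{L,r})\to1$ as $r\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By the Shannon--McMillan--Breiman theorem, $\mu(\PP_\ell(x))=e^{-\lambda\ell+o(\ell)}$ for $\mu$-almost all $x$. If $x$ is also a Lebesgue point with $f(x)>0$, the intervals $\PP_\ell(x)$ must shrink to $x$, and $\mu(\PP_\ell(x))/m(\PP_\ell(x))\to f(x)$. Hence $m(\PP_\ell(x))=h^{\gamma+o(1)}$, which settles the case $\gamma>1$.

Let $\gamma<\gamma'<1$ and $C>0$. At most $h^{-\gamma'}$ cylinders of depth $\ell$ are longer than $h^{\gamma'}$. Their points within $Ch$ of an endpoint have Lebesgue measure $O(h^{1-\gamma'})$, hence $\mu$-measure $o(1)$.

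(2) Fix $0<\eta<\lambda/(2L+3)$. Cut a word of length $(L+2)r$ into $L+2$ segments of length $r$. Call it typical if its measure is at most $e^{-(\lambda-\eta)(L+2)r}$ and each segment has measure between $e^{-(\lambda+\eta)r}$ and $e^{-(\lambda-\eta)r}$. The word $\PP_{(L+2)r}(X_0)$ is typical with probability tending to $1$. Each window of length $2r$ contains a whole segment, which gives the bound on the measures.

Suppose that the windows starting at $i<j$ carry the same word. A segment inside the second window can then be recovered from the other segments, letter by letter, by $\omega_u=\omega_{u-(j-i)}$. So the typical words with a repetition have total measure at most
$$(Lr)^2e^{(\lambda+\eta)(L+1)r}e^{-(\lambda-\eta)(L+2)r}=(Lr)^2e^{-(\lambda-(2L+3)\eta)r}\to0.\qedhere$$
\end{proof}

\begin{lem}\label{equi}
We have $I_1(t)\le I_M(t)\le-\log(1-t)$, and $I_M(t)/t$ is non-decreasing. The functions $I_M$ are equicontinuous at every point of $[0,1)$.
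\end{lem}

\begin{proof}
Let $(\pi,\nu)$ be admissible for $I_M(t)$. Choose $A\subset S^M$ such that $q=\nu_M(A)$ and $p=\pi^{\otimes M}(A)$ satisfy $q-p\ge t$. Then
\begin{equation}\label{chain}
M\,\HH(\nu|\pi)\ge H_M\ge\kl(q,p)\ge\max\{I_1(t),\ t\log(1/p)-\log2\}.
\end{equation}
Replacing $\nu$ by $\alpha\nu+(1-\alpha)\pi^{\otimes\N}$ gives $I_M(\alpha t)\le\alpha I_M(t)$ for $0\le\alpha\le1$.

Now add to $S$ a new letter of mass $1-e^{-\eta/M}$, multiply the other masses by $e^{-\eta/M}$, and keep $\nu$ and $A$. This adds $\eta$ to $M\HH(\nu|\pi)$, leaves $q$ unchanged and replaces $p$ by $pe^{-\eta}$. Starting from $\nu=\pi^{\otimes\N}$ and $A=S^M$, we get $I_M(1-e^{-\eta})\le\eta$. This is the upper bound, and it gives equicontinuity at $0$.

For $t$ in a compact subset of $(0,1)$, this bound and (\ref{chain}) show that near-minimizers have $p\ge p_0>0$, uniformly in $M$. The same operation then gives $I_M(t+p_0(1-e^{-\eta}))\le I_M(t)+\eta$.
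\end{proof}

\subsection{Main ingredient: two inequalities for sliding blocks}
Here the $U_j$ are independent and uniform on $[0,1]$. The first inequality rests on a conditioning argument that goes back to Csisz\'ar \cite{Cs}.

\begin{prop}\label{block}
Let $F:[0,1]^M\to[0,1]$ be measurable with mean $p$, and let $F_j=F(U_j,\dots,U_{j+M-1})$. If $p<q\le1$ and $q-p<1$, then
$$\P\Big(\sum_{j<N}F_j>q(N+M-1)\Big)\le\exp\Big(-\frac NM\max\{I_M(q-p),\kl(q,p)\}\Big).$$
\end{prop}

\begin{proof}
The averages of $F$ on dyadic cubes have mean $p$ and converge to $F$ almost everywhere. By Fatou's lemma we may therefore replace the $U_j$ by variables with law $\pi$ on a finite set $S$.

Put $N'=N+M-1$. Let $B\subset S^{N'}$ be the event in question, supposed non-empty, and let $Q=\pi^{\otimes N'}(\cdot|B)$. Concatenate independent words of law $Q$ and shift the result by a uniform amount in $\{0,\dots,N'-1\}$. This gives a stationary law $\nu$, and $\int F\,d\nu_M\ge q$ because $F\ge0$. Hence $\|\nu_M-\pi^{\otimes M}\|_{TV}\ge q-p$ and $H_M\ge\kl(q,p)$. So $M\HH(\nu|\pi)$ is at least the maximum in the statement.

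On the other hand, convexity and monotonicity of relative entropy give $H_j\le(j/N'+2)H(Q|\pi^{\otimes N'})$. Thus $N'\HH(\nu|\pi)\le H(Q|\pi^{\otimes N'})=-\log\P(B)$.
\end{proof}

The $L^1$ error is a supremum over sets. A union bound over sets at resolution $h$ costs a factor $e^{C/h}$, which is too much unless $nh/k\to\infty$. We avoid it by choosing the set from a small random part of the sample, in the spirit of sample compression in learning theory.

\begin{prop}\label{subsample}
Let $\xi_j=\xi(U_j,\dots,U_{j+M-1})$ be random functions on $\R$, vanishing outside $[-1,2]$, with $0\le\xi_j\le\beta$ and $\int\xi_j\le1$. Let $\bar\xi=\frac1N\sum_{j<N}\xi_j$, and let $\varphi\ge0$ be integrable. For $0<\delta<1$ and $s\in\R$,
$$\P\bigg(\int(\bar\xi-\varphi)_+>s+8M\delta+4\sqrt{\frac{3\beta}{\delta N}}\bigg)\le2\sup_A\P\Big(\int_A(\bar\xi-\varphi)>s\Big),$$
the supremum being over deterministic Borel sets.
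\end{prop}

\begin{proof}
Put each $j<N$ in a set $J$ with probability $\delta$, independently of everything else. Let $\tilde\xi=\frac1{\delta N}\sum_{j\in J}\xi_j$ and $A=\{\tilde\xi>\varphi\}$. Given $(U_j)$, the variable $\tilde\xi(x)$ has mean $\bar\xi(x)$ and variance at most $\beta\bar\xi(x)/(\delta N)$. By the Cauchy--Schwarz and Markov inequalities, with conditional probability at least $1/2$ we have both
\begin{equation}\label{goodJ}
\|\tilde\xi-\bar\xi\|_1\le4\sqrt{3\beta/(\delta N)},\qquad|J|\le4\delta N.
\end{equation}
Moreover $(\bar\xi-\varphi)_+\le\Id_A(\bar\xi-\varphi)+|\tilde\xi-\bar\xi|$ at every point.

Replace the variables $U_j,\dots,U_{j+M-1}$, $j\in J$, by fresh copies, and let $\bar\xi'$ be the resulting average. It has the law of $\bar\xi$ and is independent of $A$. At most $2M|J|$ terms have changed, so $\int_A\bar\xi'\ge\int_A\bar\xi-2M|J|/N$. Therefore the event on the left of the statement, together with (\ref{goodJ}), implies $\int_A(\bar\xi'-\varphi)>s$. We conclude by conditioning on $A$.
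\end{proof}

\subsection{The upper bound}
\begin{prop}\label{upper}
Let $M\ge6$, $0<c\le1$, $1-c<s<1$ and $s'>s$. Then
\begin{multline*}
\limsup\frac1{v_n}\log\P\Big(\int(\hat f_n-cf)_+\ge s'\Big)\\
\le-\frac{M-3}M\ \inf_{p\ge0,\ q=s+cp\le1}\ \max\{I_M(q-p),\kl(q,p)\}.
\end{multline*}
\end{prop}

\begin{proof}
Take a multiple $r$ of $d$ with $r\sim k/(M-3)$. Put $N=\lfloor n/r\rfloor\sim(M-3)v_n$ and $\beta=\|K\|_\infty/(rh)$. Let
$$\kappa(x)=\frac1r\sum_{i<r}K_h(\cdot-T^ix).$$
Choose a point $x_w$ in each cylinder $w$ of depth $(M-1)r$, and set
$$\xi(w)=\min\{\beta,\kappa(x_w)\},\qquad\err(w)=\sup_{y\in w}\|\kappa(y)-\xi(w)\|_1.$$
If a string $w$ is not such a cylinder, set $\xi(w)=0$.

We claim that $\err(\PP_{(M-1)r}(X_0))\to0$ in probability. Let $\theta_n\to0$. Say that $i<r$ is good for $x$ if
$$m(\PP_{(M-2)r}(T^ix))\le\theta_nh\quad\text{and}\quad|T^ix-T^{i'}x|>2h\ \text{ for all other }i'<r.$$
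Let $b(x)$ be the proportion of indices that are not good. We have $\lim(M-2)r/k>1$ and $\lim2r/k<1$. So Lemma \ref{geom}, with $L=1$ in its second part, gives $\E b(X_0)\to0$ if $\theta_n\to0$ slowly enough.

If $x,y\in w$, then $|T^ix-T^iy|\le\theta_nh$ for each $i$ which is good for $x$. Hence
$$\|\kappa(x)-\kappa(y)\|_1\le2b(x)+\sup_{|u|\le\theta_n}\|K(\cdot-u)-K\|_1=2b(x)+o(1).$$
The good terms of $\kappa(x)$ have disjoint supports and height at most $\beta$. Truncation at $\beta$ therefore removes from $\kappa(x)$ a mass at most $b(x)$. As truncation is a contraction of $L^1$, we get $\err(w)\le5b(x)+o(1)$. This proves the claim.

Apply Assumption \ref{coding} to $N+M$ blocks, and let $\xi_j=\xi(W_j^*\cdots W_{j+M-2}^*)$. This is a function of $U_j,\dots,U_{j+M-1}$. By the claim and Lemma \ref{sparse}(1),(4), the events $\{\|\kappa(X_{jr})-\xi_j\|_1>\eta\}$ are negligible for each $\eta>0$. These norms are at most $2$, and $\|\hat f_n-\frac1N\sum_{j<N}\kappa(X_{jr})\|_1\le2/N$. Also $\E\kappa(X_0)=K_h*f\to f$ in $L^1$. With Lemma \ref{sparse}(3) we obtain
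\begin{equation}\label{approx}
\|\hat f_n-\bar\xi\|_1\approx0,\qquad\|\E\xi_0-f\|_1\to0.
\end{equation}

Note that $\beta/N\sim\|K\|_\infty/(nh)\to0$. We use (\ref{approx}) and Proposition \ref{subsample}, with $\varphi=cf$ and a small fixed $\delta$. They reduce the problem to bounding, uniformly in $A$, the probability that
$$\int_A\bar\xi>c\,\mu(A)+(s+s')/2.$$
Let $F_j=\int_A\xi_j$ and $p=\E F_0$. By (\ref{approx}), $p=\mu(A)+o(1)$ uniformly in $A$. For large $n$ the last event thus implies $\sum_{j<N}F_j>q(N+M-1)$, with $q=s+cp$. This is impossible if $q>1$. Otherwise $0<q-p<1$, because $1-c<s<1$, and Proposition \ref{block} applies.
\end{proof}

\subsection{Markers and the lower bound}
The estimator does not know at which time a point was observed. A deviation built on a fixed division of time into blocks may therefore be invisible to it. We let the orbit provide its own division through rare markers, as in finitary coding \cite{KS}. The marker words are chosen at random.

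\begin{lem}\label{markers}
Fix $0<\gamma<1$, $R>0$ and a probability $\pi$ on a finite set $S\not\ni0$. There are integers $\ell\sim\gamma k$ and $r=o(\ell)$, and a map $\Theta$ from words of length $2r$ to $S\cup\{0\}$, with the following property. The letters $\zeta_i=\Theta(\omega_i\cdots\omega_{i+2r-1})$ can be coupled with independent letters $\zeta_i^\circ\in S\cup\{0\}$, of law
$$\P(\zeta_i^\circ=a)=R\,\pi(a)/\ell\qquad(a\in S),$$
so that the events $\{\zeta_i\ne\zeta_i^\circ\text{ for some }b\ell\le i<(b+1)\ell\}$, $0\le b\le n/\ell+1$, are negligible.
\end{lem}

\begin{proof}
Let $r$ be the least multiple of $d$ above $\gamma k/L$, and let $\ell=Lr$. By Lemma \ref{geom}(2), we can let $L=L_n\to\infty$ so slowly that $L\le r$, $L\rho_r\to0$ and $\P(\Omega)\to1$, where $\Omega=\Omega_{L,r}$. Let $Q^\circ$ be the law of $(\zeta_i^\circ)_{i<\ell}$.

Draw the values of $\Theta$ independently with the law of $\zeta_0^\circ$, and put
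$$Q_\Theta(z)=\mu\big(\Omega\cap\{(\zeta_i)_{i<\ell}=z\}\big).$$
A point of $\Omega$ uses $\ell$ distinct words, so $Q_\Theta(z)$ has mean $\mu(\Omega)Q^\circ(z)$. Two points with no word in common receive independent letters. The variance of $Q_\Theta(z)$ is thus at most the $\mu\otimes\mu$-measure of the pairs in $\Omega^2$ that share a word, which is at most $\ell^2e^{-\lambda r/2}$.

There are $e^{O(\log^2\ell)}$ strings $z$ with at most $\log\ell$ non-zero letters, and they carry $Q^\circ$-mass $1-o(1)$. Since $\ell\le r^2$, the mean of $\sum_z(Q^\circ(z)-Q_\Theta(z))_+$ is at most
$$o(1)+e^{O(\log^2\ell)}\,\ell\,e^{-\lambda r/4}=o(1).$$
So we can fix $\Theta$ such that the law of $(\zeta_i)_{i<\ell}$ is within $o(1)$ of $Q^\circ$ in total variation.

Now use Assumption \ref{coding} with block length $r$. Compute letters $\zeta_i^*$ by applying $\Theta$ to $W_0^*W_1^*\cdots$, each $\star$ being replaced by a fixed word. Call the times $b\ell\le i<(b+1)\ell$ the $b$-th period. Since $L\rho_r\to0$, the events that $\zeta$ and $\zeta^*$ differ in the $b$-th period are negligible, by Lemma \ref{sparse}(1). In particular, the law of $\zeta^*$ on a period is within $o(1)$ of $Q^\circ$.

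Let $\mathbf U_b=(U_{bL},\dots,U_{bL+L-1})$. On the $b$-th period, $\zeta^*$ is a function of $(\mathbf U_b,\mathbf U_{b+1})$, and its first $\ell-3r$ letters depend on $\mathbf U_b$ alone. Using independent auxiliary randomness for each $b$, couple these first letters optimally with $\ell-3r$ independent letters $\zeta_i^\circ$, and draw the last $3r$ letters $\zeta^\circ_i$ afresh. The whole sequence $\zeta^\circ$ is then independent, with the required law.

The sequences $\zeta^*$ and $\zeta^\circ$ agree on a period unless the coupling fails or one of them has a non-zero letter among the last $3r$. This has probability at most $6R/L+o(1)$. Lemma \ref{sparse}(2),(1) ends the proof.
\end{proof}

\begin{lem}\label{visible}
Let $G$ be a union of cylinders of depth $\ell'\sim\gamma k$, with $0<\gamma<1$. Then $\int_G\hat f_n\approx\frac1n\sum_{i<n}\Id_G(X_i)$.
\end{lem}

\begin{proof}
Take a block length $r\sim2k$ divisible by $d$. Let $E$ be the union of the cylinders of depth $r$ containing a point $x$ with $\dist(x,\partial\PP_{\ell'}(x))\le h$. Lemma \ref{geom}(1) gives $\mu(E)\to0$. If $X_i\notin E$, then $\int_GK_h(\cdot-X_i)=\Id_G(X_i)$. The frequency of visits to $E$ during the $j$-th block is a function of $(W_j,W_{j+1})$ with mean $\mu(E)$. Hence $\frac1n\sum_{i<n}\Id_E(X_i)\approx0$, by Lemma \ref{sparse}(4),(3).
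\end{proof}

\begin{prop}\label{lower}
For $0<t<s<1$,
$$\liminf\frac1{v_n}\log\P(D_n\ge t)\ge-\liminf_{M\to\infty}I_M(s).$$
\end{prop}

\begin{proof}
Fix $0<\gamma<1$ and $\eta=(s-t)/5$. Take $M$ so large that a Poisson variable of mean $R=M/\gamma$ is less than $M$ with probability below $\eta/3$. Let $(\pi,\nu)$ be admissible for $I_M(s)$. Choose $A\subset S^M$ such that $q=\nu_M(A)$ and $p=\pi^{\otimes M}(A)$ satisfy $q-p\ge s$. Apply Lemma \ref{markers}.

Call a string of $\ell$ letters \emph{accepted} if it has at least $M$ non-zero letters and the first $M$ of them form a word of $A$. Let $G$ be the set of initial points for which $(\zeta_i)_{i<\ell}$ is accepted. It is a union of cylinders of depth $\ell+2r$, and $\mu(G)\le p+o(1)$. Let $\Gamma_n$ be the proportion of $i<n$ for which $\zeta_i^\circ\cdots\zeta^\circ_{i+\ell-1}$ is accepted. By Lemmas \ref{visible}, \ref{markers} and \ref{sparse}(3),
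\begin{equation}\label{DG}
D_n\ge\int_G\hat f_n-p-o(1),\qquad\int_G\hat f_n\approx\Gamma_n.
\end{equation}

Let $i_0<i_1<\cdots$ be the positions of the non-zero letters of $\zeta^\circ$, let $V_0,V_1,\dots$ be their values, and put $i_{-1}=-1$. The $V_j$ are independent with law $\pi$. The gaps $\tau_j=i_j-i_{j-1}$ are independent geometric variables of mean $\ell/R$, and they are independent of $(V_j)$. Put
$$\chi_j=\Id_A(V_j,\dots,V_{j+M-1}),\qquad N=\lfloor nR/\ell\rfloor\sim Mv_n/\gamma^2.$$
Let $\Gamma'_n$ be the proportion of $i<n$ for which $\zeta_i^\circ\cdots\zeta^\circ_{i+\ell-1}$ has fewer than $M$ non-zero letters. Any other window starting in $(i_{j-1},i_j]$ is accepted exactly when $\chi_j=1$. Hence
$$\Gamma_n\ge\frac1n\sum_{j<N}\tau_j\chi_j-\Big|\frac1n\sum_{j<N}\tau_j-1\Big|-\Gamma_n'.$$
Given $(V_j)$, both normalized sums have variance $O(1/N)$, and $\Gamma'_n$ has mean below $\eta/3$ for large $n$. So, with conditional probability at least $1/2$,
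$$\Gamma_n\ge\frac1N\sum_{j<N}\chi_j-2\eta.$$

The process-level large deviation lower bound for independent letters \cite[\S6.5]{DZ} gives
$$\P\Big(\frac1N\sum_{j<N}\chi_j>q-\eta\Big)\ge e^{-N(\HH(\nu|\pi)+o(1))}.$$
The same bound therefore holds for $\P(\Gamma_n>q-3\eta)$. By (\ref{DG}) and $q-p-5\eta\ge t$, we get
$$\liminf v_n^{-1}\log\P(D_n\ge t)\ge-\gamma^{-2}M\,\HH(\nu|\pi).$$
Optimize over $(\pi,\nu)$, let $M\to\infty$, and then let $\gamma\to1$.
\end{proof}

\subsection{Proofs of Theorem \ref{density} and Proposition \ref{rate}}
\begin{proof}[Proof of Theorem \ref{density}]
The functions $\underline I=\liminf_M I_M$ and $\overline I=\limsup_M I_M$ are continuous, by Lemma \ref{equi}. Since $D_n=\int(\hat f_n-f)_+$, we can use Proposition \ref{upper} with $c=1$, $s'=t$ and $s\uparrow t$. Together with Proposition \ref{lower}, where $s\downarrow t$, this gives
$$-\underline I(t)\le\liminf\frac{\log\P(D_n\ge t)}{v_n}\le\limsup\frac{\log\P(D_n\ge t)}{v_n}\le-\overline I(t).$$
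So all four terms are equal. Systems satisfying our assumptions exist, for instance $2x\bmod1$, whose words $W_j$ are independent. The existence of $I$ is therefore unconditional.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
By Lemma \ref{equi}, $I$ is continuous, and $I(t)/t$ is positive and non-decreasing. Hence $I$ is strictly increasing.

For (\ref{poisson}), take $S=\{0,1\}$ and $\pi(1)=a/M$, and let $\nu$ be the Bernoulli measure of parameter $b/M$. The probabilities of the word $0\cdots0$ of length $M$ tend to $e^{-a}$ and $e^{-b}$, and $M\kl(b/M,a/M)$ tends to the right side of (\ref{poisson}). The choices $b=0$, and $a=\frac12$ with $b\uparrow\frac12$, give the two stated upper bounds.

Suppose now that $I(t)=I_1(t)$ for some $0<t<1$. Choose $M=2j\to\infty$ and admissible pairs $(\pi,\nu)$ with $M\HH(\nu|\pi)\to I_1(t)$. Let $A$, $p$, $q$ be as in (\ref{chain}). Then $H_M$ and $\kl(q,p)$ also tend to $I_1(t)$. Along a subsequence, $(p,q)\to(p_*,p_*+t)$, where $p_*$ minimizes $\kl(p+t,p)$. This function is infinite at $p=0$, and its derivative tends to $+\infty$ as $p\uparrow1-t$. Thus $0<p_*<p_*+t<1$.

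Let $\nu'$ have density $q/p$ on $A$ and $(1-q)/(1-p)$ off $A$, with respect to $\pi^{\otimes M}$. Then
\begin{align*}
H(\nu_M|\nu')&=H_M-\kl(q,p)\to0,\\
H(\nu_M|\nu_j\otimes\nu_j)&=2(H_M-H_j)-H_M\le M\HH(\nu|\pi)-H_M\to0.
\end{align*}
By Pinsker's inequality, the difference between the densities of $\nu_j\otimes\nu_j$ and $\nu'$ tends to $0$ in $L^1(\pi^{\otimes M})$. Under $\pi^{\otimes M}$, the first density is a product of two i.i.d.\ non-negative variables of mean $1$. By tightness, there are i.i.d.\ variables $Z,Z'\ge0$ such that the law of $ZZ'$ is supported on exactly two points, both positive. Then $Z$ is positive and not constant, so its support contains points $0<x<y$. The support of $ZZ'$ then contains $x^2<xy<y^2$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{map}}
We show that the deviations of $D_n'$ come from the region which the orbit fails to explore.

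\begin{proof}[Upper bound]
Let $\hat e_n=\frac1n\sum_{i<n}\eps_iK_h(\cdot-X_i)$, and condition on the orbit. We have $\E\hat e_n(x)^2\le\sigma^2\|K\|_\infty\hat f_n(x)/(nh)$, so $\E\|\hat e_n\|_1=O((nh)^{-1/2})=o(u_n)$. The norm $\|\hat e_n\|_1$ is $1/n$-Lipschitz in each $\eps_i$. By symmetrization, as in \cite{Kon}, each of its martingale differences has conditional Laplace transform at most
$$\E\cosh(\theta(\eps_0-\eps_1)/n)\le e^{\sigma^2\theta^2/n^2}.$$
Hence $\|\hat e_n\|_1$ exceeds its mean by $\eta u_n$ with probability at most $e^{-n\eta^2u_n^2/(4\sigma^2)}$. Since $ku_n^2\to\infty$, we get $\|\hat e_n\|_1/u_n\approx0$.

Let $O_n$ be the set of $x$ such that $|Ty-Tx|>u_n/2$ for some $y$ with $|y-x|\le h$. As $T$ is piecewise $C^1$ and $h=o(u_n)$, we have $\mu(O_n)\to0$. Fix $0<t'<t$ and $0<c<t'/3$. If $x\notin O_n$ and $\hat f_n(x)>c^2f(x)>0$, then
$$|\hat T_n(x)-T(x)|\le\frac{u_n}2+\frac{|\hat e_n(x)|}{c^2f(x)}.$$
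By Markov's inequality,
$$D_n'\le\mu\{\hat f_n\le c^2f\}+\mu(O_n)+2\|\hat e_n\|_1/(c^2u_n).$$
It is therefore enough to consider the event $\mu\{\hat f_n\le c^2f\}\ge t'$. On this event, integration over $\{\hat f_n>c^2f\}$ gives $\int(\hat f_n-cf)_+\ge1-c^2-c(1-t')$.

Apply Proposition \ref{upper} with $s=1-2c^2-c(1-t')>1-c$. The constraint $q=s+cp\le1$ forces $p\le1-t'+2c<1-c<q$. Hence
$$\limsup v_n^{-1}\log\P(D_n'\ge t)\le-\tfrac{M-3}M\kl(1-c,\,1-t'+2c).$$
As $M\to\infty$, $c\to0$ and $t'\to t$, the right side tends to $\log(1-t)$.
\end{proof}

\begin{proof}[Lower bound]
Fix $0<\gamma<1$ and $R>-\log(1-t)$, and apply Lemma \ref{markers} with a one-letter alphabet. Let $G$ be the set of initial points for which $\zeta_i\ne0$ for some $i<\ell$. Then $\mu(G)\to1-e^{-R}>t$.

On the event $\mathcal E=\{\zeta_i=0\text{ for all }i<n+\ell\}$, no $X_i$ with $i<n$ lies in $G$. So $\hat f_n$, and hence $\hat T_n$, vanishes at every $x\in G$ with $\dist(x,\partial\PP_{\ell+2r}(x))>h$. Moreover $\mu\{T\le u_n\}=\mu([0,u_n])\to0$. By Lemma \ref{geom}(1), $\mathcal E$ implies $D'_n\ge t$ for large $n$.

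The event $\mathcal E$ tolerates no exceptional period, and this is where we need Assumption \ref{coding}(ii). Fix a large integer $L'$. Take a block length $r'\sim\ell/L'$ divisible by $d$, put $N=\lceil(n+\ell)/r'\rceil\sim L'v_n/\gamma$, and code $N+1$ blocks. For $j<N$, let $B_j$ be the event that $W_j^*$ or $W^*_{j+1}$ equals $\star$, or that $\Theta$ reads a non-zero letter at one of the first $r'$ positions of $W_j^*W_{j+1}^*$. If no $B_j$ occurs, then $\mathcal E$ holds.

We have $\P(B_j)\le R/L'+o(1)$. For large $L'$ and $n$ this is at most $y(1-y)^4$, where $y=R/(\gamma L')$. Each $B_j$ is determined by $U_j,U_{j+1},U_{j+2}$, so it is independent of the family formed by all but four of the other events. Under these two conditions, the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} states that no $B_j$ occurs with probability at least $(1-y)^N$. Therefore
$$\liminf v_n^{-1}\log\P(D'_n\ge t)\ge\frac{L'}\gamma\log\Big(1-\frac R{\gamma L'}\Big).$$
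Let $L'\to\infty$, $\gamma\to1$ and $R\to-\log(1-t)$.
\end{proof}

\section{Examples}\label{examples}
We verify Assumption \ref{coding} through the following criterion, a variant of the splitting construction for Markov chains. We only use parts (1) and (2) of Lemma \ref{sparse}, which do not depend on our assumptions.

\begin{lem}\label{criterion}
Suppose that, for each multiple $r$ of $d$, the words $W_j$ are part of a stationary sequence $(W_j,a_j)$, where $a_j$ takes countably many values and has law $\varpi$. Suppose that, for some kernel $Q\ge0$,
$$\P\big(W_j=w,\ a_j=a\mid(W_i,a_i)_{i<j}\big)\ge Q(a_{j-1};w,a).$$
Put $\delta(a')=\sum_a\big(\varpi(a)-\sum_wQ(a';w,a)\big)_+$. If the events $\{\delta(a_j)>\delta_r\}$ are negligible for some $\delta_r\to0$, then Assumption \ref{coding} holds. The same is true if the order of the indices is reversed in the hypothesis.
\end{lem}

\begin{proof}
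By decreasing $Q$ we may suppose that $\sum_wQ(a';w,a)\le\varpi(a)$, without changing $\delta$. From a uniform variable $U$, generate first $\alpha(U)$ with law $\varpi$. Then, for each $a'$, generate $\psi(a',U)$, equal to $w$ with conditional probability $Q(a';w,\alpha)/\varpi(\alpha)$ and to $\star$ otherwise. Thus $\P(\psi(a',U)=\star)=\delta(a')$.

We construct $(W_j,a_j)_{0\le j\le N}$ by induction. Take $a_0=\alpha(U_0)$ and draw $W_0$ from its conditional law. For $j\ge1$, let $B_j=\{\psi(a_{j-1},U_j)=\star\}$. Off $B_j$, set
$$(W_j,a_j)=(\psi(a_{j-1},U_j),\alpha(U_j)).$$
On $B_j$, use fresh randomness to draw the pair from the normalized difference between its true conditional law and $Q(a_{j-1};\cdot)$. The sequence obtained has the right law.

The events $B_j\cap\{\delta(a_{j-1})\le\delta_r\}$ have conditional probability at most $\delta_r$ given the past. So $(B_j)$ is negligible, by Lemma \ref{sparse}(1),(2). Let $W_j^*=\psi(\alpha(U_{j-1}),U_j)$ and $B_0=\emptyset$. Then $W_j^*=W_j$ off $B_{j-1}\cup B_j$, which gives (i). If no $W_j^*$ equals $\star$, then by induction no $B_j$ occurs, which gives (ii).

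Finally, discard $W_0$ and renumber, backwards in the reversed case. Then draw $X_0$ from its conditional law given the $N$ words.
\end{proof}

\subsection{Piecewise expanding maps}
We write $\bigvee$ for total variation of functions, and $\|\cdot\|_{BV}=\|\cdot\|_\infty+\bigvee$.

\begin{cond}\label{expanding}
The function $1/|T'|$, extended by $0$ outside the intervals of $\PP$, has bounded variation, and some iterate of $T$ is uniformly expanding. The partition $\PP$ has finite entropy, $f\in BV$ and $\inf f>0$. There is a sequence $\Phi(j)\to0$ such that
\begin{equation}\label{mixing}
|\operatorname{Cov}_\mu(\psi,\varphi\circ T^j)|\le\Phi(j)\,\|\psi\|_{BV}\|\varphi\|_{L^1(\mu)}
\end{equation}
for all $\psi\in BV$ and $\varphi\in L^1(\mu)$.
\end{cond}

Inequality (\ref{mixing}) is the mixing property of \cite{MD}. Assumption \ref{expanding} holds for covering Lasota--Yorke maps with finitely many $C^2$ branches, for the $\beta$-maps and for the Gauss map; see \cite[\S3.1]{MD} and the references there.

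\begin{coro}\label{coroexp}
Under Assumption \ref{expanding}, Theorems \ref{density} and \ref{map} apply with $\lambda=\int\log|T'|\,d\mu$.
\end{coro}

\begin{proof}
Cylinders have exponentially small measure, so $\lambda>0$. Let $\LL$ be the transfer operator with respect to $m$. Rychlik's form of the Lasota--Yorke inequality \cite{Ry} provides $N_0$, $\theta<1$ and $C$ such that
$$\sum_{w\in\PP_{N_0}}\bigvee\LL^{N_0}(\varphi\Id_w)\le\theta\bigvee\varphi+C\|\varphi\|_1\qquad(\varphi\in BV).$$
For $w\in\PP_r$, let $p_w=\LL^r(f\Id_w)/f$, so that $p_w(x)=\P(W_j=w\mid X_{(j+1)r}=x)$. We iterate the inequality, using $\sum_w\|\LL^r(f\Id_w)\|_1=1$. Since $1/f\in BV$, we get $\sum_{w\in\PP_r}\|p_w\|_{BV}\le C'$ for all multiples $r$ of $N_0$.

Take $d=2N_0$ and a multiple $r$ of $d$. Let $A$ be a union of cylinders $a$ of depth $r/2$, and let $E$ be a Borel set. Inequality (\ref{mixing}), with $\psi=\sum_{a\subset A}p_a$, gives a reverse mixing bound as in \cite{AN}:
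\begin{equation}\label{phi}
|\mu(A\cap T^{-r}E)-\mu(A)\mu(E)|\le C'\Phi(r/2)\,\mu(E).
\end{equation}

We apply Lemma \ref{criterion} in reversed time, with $a_j$ the first half of $W_j$. Let $Q(a';w,a)=\inf_{a'}p_w$ if $a$ is the first half of $w$, and $Q(a';w,a)=0$ otherwise. The law of $(W_j,a_j)$ given $a_{j+1}=a'$ dominates $Q(a';\cdot)$, with an excess mass at most $\Delta(a')=\sum_w\bigvee_{a'}p_w$. By (\ref{phi}) with $E=a'$,
$$\delta(a')\le\Delta(a')+C'\Phi(r/2).$$
Since $\sum_{a'}\Delta(a')\le C'$, we obtain $\E\delta(a_0)\le C'\max_{a'}\mu(a')+C'\Phi(r/2)\to0$.

Let $\delta_r=(\E\delta(a_0))^{1/2}$. By (\ref{phi}) again, the event $\{\delta(a_j)>\delta_r\}$ has conditional probability at most $\delta_r+C'\Phi(r/2)$ given the later words. These events are therefore negligible.
\end{proof}

For instance, let $h=n^{-\alpha}$ with $0<\alpha<1$. Then
$$\log\P(D_n\ge t)\sim-\frac{\lambda\,I(t)}\alpha\,\frac n{\log n},$$
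with $\lambda=\log\beta$ for the map $\beta x\bmod1$, and $\lambda=\pi^2/(6\log2)$ for the Gauss map.

\subsection{Unimodal maps}
Here $f$ is unbounded, and we use an induced map in place of (\ref{mixing}).

\begin{cond}\label{tower}
The measure $\mu$ is mixing, and $f>0$ almost everywhere on an interval $\Lambda$. This interval is partitioned, up to a null set, into intervals $\Lambda_b$, and there are integers $\tau_b\ge1$ and constants $C_0,c_0>0$, $0<\theta<1$ such that:
\begin{enumerate}
\item $\Lambda_b$ lies in a cylinder of depth $\tau_b$, and $\widetilde T=T^{\tau_b}$ maps it diffeomorphically onto $\Lambda$;
\item $\big|\log|\widetilde T'x|-\log|\widetilde T'y|\big|\le C_0\theta^{s(\widetilde Tx,\widetilde Ty)}$ for $x,y\in\Lambda_b$, where $s$ is the number of iterates of $\widetilde T$ needed to bring two points into different intervals of the partition;
\item $\sum_be^{c_0\tau_b}m(\Lambda_b)<\infty$.
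\end{enumerate}
\end{cond}

\begin{lem}\label{towerlem}
Assumption \ref{tower} implies Assumption \ref{coding}.
\end{lem}

\begin{proof}
We first construct regeneration times, following Korepanov \cite{Ko}. Let $C_1=2C_0/(1-\theta)$, and let $\mathcal R$ be the set of probability densities $g$ on $\Lambda$ with $|\log g(x)-\log g(y)|\le C_1\theta^{s(x,y)}$. They lie within a factor $e^{C_1}$ of the uniform density $g_0$.

Let $x$ have density $g\in\mathcal R$. Given $x\in\Lambda_b$, the density $\tilde g$ of $\widetilde Tx$ satisfies the same inequality with the smaller constant $\theta C_1+C_0=C_1-C_0$. For $p<e^{-C_1}$, the function $\tilde g-pg_0$ satisfies it with constant $(C_1-C_0)/(1-pe^{C_1})$. So there is $p>0$, independent of $g$ and $b$, such that
$$\tilde g=pg_0+(1-p)g',\qquad g'\in\mathcal R.$$

Start from the density $g_0$. At each return, at a point $y$, declare a renewal with probability $pg_0(y)/\tilde g(y)$. Given the branches followed and the earlier decisions, a renewal has probability $p$. If it occurs, the position is uniform, and otherwise the position has a density in $\mathcal R$. The itinerary is thus a concatenation of independent copies of a random word $\mathsf w$. Its length satisfies
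$$\E e^{c|\mathsf w|}\le\sum_{j\ge1}p(1-p)^{j-1}\Big(1+\frac{e^{C_1}}{m(\Lambda)}\sum_b(e^{c\tau_b}-1)m(\Lambda_b)\Big)^j<\infty$$
for small $c>0$.

Let $Z_i$ be the unread part of the current word at time $i$; its first letter is $\omega_i$. This is an irreducible, positive recurrent Markov chain on a countable set. Its period $d$ is the greatest common divisor of the values of $|\mathsf w|$. As $i\to\infty$ along multiples of $d$, the law of $Z_i$ converges in total variation to a law $\varpi$, carried by words of length divisible by $d$.

On the other hand, $\mu$ is mixing and $g_0m\ll\mu$. So the finite-dimensional laws of the shifted itinerary converge to those under $\mu$. The chain started from $\varpi$ therefore produces the itinerary of a $\mu$-distributed point. From now on we start it from $\varpi$.

We apply Lemma \ref{criterion} with $a_j=Z_{(j+1)r}$ and with $Q$ the exact transition kernel. If $|a'|\le r/2$, a renewal occurs at least $r/2$ steps before the end of the block. Hence $\delta(a')\le\delta_r$ for all such $a'$, with $\delta_r\to0$. It remains to show that the events $\{|a_j|>r/2\}$ are negligible.

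Let $V(z)=e^{c|z|}$. Summing over the time at which the current word began, we get
$$\E(V(Z_i)\mid Z_0=z)\le e^{-ci}V(z)+C,\qquad C=\sum_{u\ge0}\E e^{c(|\mathsf w|-u)}.$$
By Fatou's lemma, $\int V\,d\varpi\le C$. Put $\rho=(1+C)e^{-cr/2}$. If $|z|>r/2$ and $i\ge r$, the right side is at most $\rho V(z)$. Conditioning successively, we obtain
$$\P(|a_j|>r/2\text{ for all }j\in J)\le e^{-cr/2}\rho^{|J|-1}C\le\rho^{|J|}.\qedhere$$
\end{proof}

\begin{coro}
Let $T$ be a $C^3$ unimodal map with negative Schwarzian derivative, a non-degenerate critical point $x_0$ and only repelling periodic orbits. Suppose that $|(T^j)'(Tx_0)|$ grows exponentially, and that the absolutely continuous invariant probability $\mu$ is mixing. Then Theorems \ref{density} and \ref{map} apply with $\lambda=\int\log|T'|\,d\mu$.
\end{coro}

\begin{proof}
Let $\PP$ consist of the two intervals of monotonicity. Bruin, Luzzatto and van Strien \cite[\S4]{BLS} construct an induced map with properties (1)--(3) of Assumption \ref{tower}. The measure $\mu$ is unique and is obtained from this induced map, so $f>0$ on $\Lambda$. The partition $\PP$ is generating, and the entropy of $\mu$ equals its Lyapunov exponent, which is positive (see \cite{Led}). Lemma \ref{towerlem} ends the proof.
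\end{proof}

This includes the mixing Benedicks--Carleson quadratic maps, for which \cite{MD} estimates $T$ but not $f$.

\begin{rem}[Higher dimension]
Our proofs do not cover the multidimensional maps of \cite{MD}. Lemma \ref{geom}(1) provides a single depth $k$ at which cylinders pass from being much larger to being much smaller than the bandwidth. With distinct Lyapunov exponents there is no such depth, and we do not know what replaces $\lambda I(t)$.
\end{rem}

\end{document}
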